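# SHARP SMOOTHNESS OF LOWER-$C^1$ REPRESENTATIONS UNDER AN $L^p$ LOWER BOUND ON THE HESSIAN

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Spingarn showed that a locally Lipschitz function with strictly submonotone subdifferential is locally the maximum of a compact family of $C^1$ functions. We determine how smooth these functions can be taken when $f$ is locally Lipschitz on $\mathbb R^n$, $n\ge2$, and its Hessian is bounded below by a function in $L^p_{\rm loc}$, $n<p<\infty$. The best uniform class is $C^{1,\alpha}$ with $\alpha=(p-n)/(p+n-1)$, which is smaller than Morrey's exponent. For each $\beta\in(\alpha,1)$ we find the largest possible Hausdorff dimension of the set of points at which no $C^{1,\beta}$ function touches $f$ from below. A single $C^1$ example attains all the bounds.

**0. Introduction.** A convex function is a maximum of affine functions, and this reflects the monotonicity of its subdifferential. Spingarn [15] found the corresponding statement when monotonicity fails slightly. Let $f:\mathbb R^n\to\mathbb R$ be locally Lipschitz, with Clarke subdifferential $\partial f$ [4]. One calls $\partial f$ *strictly submonotone* if
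$$\liminf\ \langle\eta-\xi,y-x\rangle/|y-x|\ge0$$
as distinct points $x,y$ approach any given point, with $\xi\in\partial f(x)$ and $\eta\in\partial f(y)$. By [15, Theorem 3.9], this happens exactly when $f$ is *lower-$C^1$*, that is, when locally
$$f(x)=\max_{s\in S}G(x,s),\tag{0.1}$$
with $S$ compact and $G$, $\nabla_xG$ jointly continuous.

Two refinements are known. Rockafellar [13] showed that $G$ can be taken $C^2$ in $x$ when the Hessian of $f$ is locally bounded below. Daniilidis and Malick [5] showed that a Hölder rate of submonotonicity gives Hölder gradients $\nabla_xG$ with the same exponent. Neither involves a loss of smoothness. We show that a loss does occur in the Sobolev scale, and we measure it exactly.

Call a locally integrable $h\ge0$ a *weight* for $f$ if $\partial_u^2f\ge-h$, in the sense of distributions, for every unit vector $u$. For smooth $f$ and $h$, this says that the failure of monotonicity along a segment is at most the integral of $h$ over it. Throughout, $n\ge2$ and $n<p<\infty$. Let $\mathcal S^p$ be the class of locally Lipschitz functions on $\mathbb R^n$ with a weight in $L^p_{\rm loc}$. The condition $p>n$ is needed for (0.1), as $x_1\sin\log\log(1/|x|)$ shows near the origin.

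For $0<\beta<1$ consider the inequality
$$f(y)\ge f(x)+\langle\xi,y-x\rangle-C|y-x|^{1+\beta}\qquad\text{for all $y$ near $x$}.\tag{0.2}$$
Let $E_\beta(f)$ be the set of $x$ for which no $C$ makes (0.2) true for all $\xi\in\partial f(x)$. Let $E^*_\beta(f)\subset E_\beta(f)$ be the set of $x$ for which (0.2) fails for every $C$ and every $\xi\in\mathbb R^n$. At a point of $E_\beta^*(f)$, no representation (0.1) has an active function of class $C^{1,\beta}$. A suitable representation has one at every point outside $E_\beta(f)$ (Corollary 1.2).

If $f$ is the sum of a convex function and a $W^{2,p}_{\rm loc}$ function, Morrey's inequality shows that $E_\beta(f)$ is empty for $\beta\le1-n/p$, and has dimension at most $n-p(1-\beta)$ for larger $\beta$. This linear bound is familiar from multifractal analysis (Jaffard [8]). For $\mathcal S^p$ the answer is different. Put
$$\alpha=\frac{p-n}{p+n-1},\qquad v=v(\beta)=p\,\frac{1-\beta}{1+\beta},$$
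and for $\alpha<\beta<1$ define
$$d(\beta)=\begin{cases}(p+n-1)\beta-(p-n)&\text{if }v\ge n-1,\\[4pt] n-m-\dfrac{2p(v-m)}{p+m+(p-m)(v-m)}&\text{if }v<n-1,\text{ where } m=\lfloor v\rfloor.\end{cases}\tag{0.3}$$
The function $d$ increases continuously from $0$ to $n$. It always exceeds $n-p(1-\beta)$, and it has a corner where it takes each of the values $1,\dots,n-1$.

The main result is the example of §V. It is a $C^1$ function $f\in\mathcal S^p$ with $\dim E^*_\beta(f)=d(\beta)$ for every $\beta\in(\alpha,1)$. Like Spingarn's example separating submonotonicity from strict submonotonicity [15, §II], it hides its concavity in thin regions along creases. The other sections show that it is extremal. For every $f\in\mathcal S^p$, we prove in §I that $E_\alpha(f)$ is empty, and in §IV that $\dim E_\beta(f)\le d(\beta)$. We know of no earlier determination of $\alpha$ or $d$.

The tools for the upper bound are prepared in §§II and III. No novelty is claimed for §II. It uses contact sets of paraboloids, as in elliptic regularity theory [2], [11], the multipoint Taylor formula of Ciarlet and Wagschal [3], and Macbeath regions as in Ewald, Larman and Rogers [6]. The idea of counting such regions by means of their polars appears in [1]. The packing estimate of §III, which produces the curved parts of (0.3), rests on a nonlinear and anisotropic form of Minty's map $(x,\xi)\mapsto x+\xi$ [10].

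We write $\dim$ for Hausdorff dimension, $|A|$ for Lebesgue outer measure, and
$$\Delta_wf(z)=f(z+w)+f(z-w)-2f(z).$$
The gauge of a symmetric convex body $M$ is $\|\cdot\|_M$. Unless indicated otherwise, $c,C>0$ depend only on the dimensions and exponents involved.

For $m\in\{0,\dots,n-2\}$ and $0\le\theta\le1$, put
$$\mu(m+\theta)=m+\frac{\theta(p+m)}{2p-\theta(p-m)}.\tag{0.4}$$
This is an increasing homeomorphism of $[0,n-1]$, and the second line of (0.3) reads $d(\beta)=n-\mu^{-1}(v)$.

Three elementary facts will be used freely. First, mollifying $f$ and $h$ with the same nonnegative kernel preserves the weight inequality. Second, it follows that a weight in $L^p(\mathbb R^n)$ restricts to a weight on almost every translate of a given subspace. Third, if $\varphi\ge0$ is smooth with compact support, then $\varphi f$ has a weight $\varphi h+K\mathbf 1_{\operatorname{supp}\varphi}$ for some constant $K$. In local questions we may therefore translate, cut off and multiply by a positive constant so that
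$$f\text{ is 1-Lipschitz},\qquad\operatorname{supp}f\subset(0,1)^n,\qquad\|h\|_p\le1.\tag{0.5}$$

**I. Weights and strict submonotonicity.** The first estimate will also be needed on slices, so we state it in $\mathbb R^k$. For $x\ne y$ and $0<\kappa\le\frac12$, take the $(k-1)$-dimensional disc of radius $\kappa|y-x|$ that is centered at $(x+y)/2$ and orthogonal to $y-x$. Let $D_\kappa(x,y)$ be the convex hull of this disc with $x$ and $y$. The *slope* of $f$ on $[x,y]$ is $(f(y)-f(x))/|y-x|$.

(1.1) PROPOSITION. *Let $1\le k<p$, and let $f:\mathbb R^k\to\mathbb R$ be 1-Lipschitz with weight $h\in L^p_{\rm loc}$. Put $r=|y-x|>0$ and $A=r^{p-k}\int_{D_\kappa(x,y)}h^p$. Then, with $C=C(k,p,\kappa)$,*
$$\langle\eta-\xi,y-x\rangle/r\ge-CA^{1/(p+k-1)}\qquad(\xi\in\partial f(x),\ \eta\in\partial f(y)).$$
*If $y'$ lies strictly between $x$ and $y$, the slope of $f$ on $[x,y']$ exceeds its slope on $[y',y]$ by at most $CA^{1/(p+k-1)}$.*

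PROOF. Suppose first that $f$ and $h$ are smooth. Let $0<\varepsilon\le\kappa$, and let $z$ range over the central disc of $D_\varepsilon(x,y)$. Then
$$\langle\nabla f(z)-\nabla f(x),z-x\rangle\ge-r^2\int_0^1h(x+\sigma(z-x))\,d\sigma .$$
For fixed $\sigma$, the point $x+\sigma(z-x)$ ranges over a disc $D^\sigma$ of area $c(\sigma\varepsilon r)^{k-1}$. Apply Hölder's inequality on each disc and then in $\sigma$, noting that $(k-1)/(p-1)<1$. The mean over $z$ of the integral is at most
$$C\int_0^1(\sigma\varepsilon r)^{-(k-1)/p}\Big(\int_{D^\sigma}h^p\Big)^{1/p}d\sigma\le Cr^{-1}\varepsilon^{-(k-1)/p}A^{1/p}.$$
The same holds with $y$ in place of $x$. The vectors $z-x$ and $y-z$ are within $\varepsilon r$ of $(y-x)/2$, and $|\nabla f|\le1$. Adding the two averaged inequalities therefore gives
$$\langle\nabla f(y)-\nabla f(x),y-x\rangle/r\ge-8\varepsilon-C\varepsilon^{-(k-1)/p}A^{1/p}.$$
Take $\varepsilon=A^{1/(p+k-1)}$ if this lies in $(0,\kappa]$, and let $\varepsilon\to0$ if $A=0$. In the remaining case the trivial lower bound $-2$ suffices.

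For general $f$, mollification gives the estimate at points of differentiability. Since $A$ is continuous in $(x,y)$, the estimate passes to limits of gradients and to their convex hulls.

By Lebourg's mean value theorem [9], each of the two slopes is the component, in the direction of $y-x$, of a subgradient at an interior point of the corresponding segment. The set $D_\kappa$ of these two points lies in $D_\kappa(x,y)$, so the last assertion follows from the first. □

(1.2) COROLLARY. *If $f\in\mathcal S^p$, then $\partial f$ is strictly submonotone and $E_\alpha(f)=\emptyset$. Given $\beta\in(\alpha,1)$ and a closed ball $U$, there is a representation (0.1) on $U$ in which the functions $G(\cdot,s)$ are uniformly $C^{1,\alpha}$, and in which some $C^{1,\beta}$ function is active at each point of $U\setminus E_\beta(f)$.*

PROOF. After cutting off and normalizing, Proposition 1.1 gives $\langle\eta-\xi,y-x\rangle\ge-K|y-x|^{1+\alpha}$ on $U$, for some $K=K(f,U)>0$. By the mean value theorem,
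$$f(y)\ge f(x)+\langle\xi,y-x\rangle-K|y-x|^{1+\alpha}\qquad(x,y\in U,\ \xi\in\partial f(x)).$$
We now add one parameter to the family used in [15, Theorem 3.9]. Put $\omega_\lambda(r)=\min\{2Kr^\alpha,\lambda r^\beta\}$ for $1\le\lambda<\infty$, and $\omega_\infty(r)=2Kr^\alpha$. Define
$$G(y;x,\xi,\lambda)=f(x)+\langle\xi,y-x\rangle-\int_0^{|y-x|}\omega_\lambda .$$
Both $G$ and $\nabla_yG$ are jointly continuous, and $\nabla_yG$ has modulus of continuity $C\omega_\lambda$ in $y$. Let $S$ be the compact set of triples with $x\in U$, $\xi\in\partial f(x)$, $\lambda\in[1,\infty]$ and $G\le f$ on $U$.

By concavity, $\int_0^r\omega_\lambda\ge r\omega_\lambda(r)/2$. Hence $S$ contains $(x,\xi,\infty)$ for all $x\in U$ and $\xi\in\partial f(x)$. If $x\notin E_\beta(f)$, it also contains $(x,\xi,\lambda)$ for large finite $\lambda$. □

(1.3) LEMMA. *If $f\in\mathcal S^p$ and $x\in E_\beta(f)$, there are arbitrarily small $w$ with $\Delta_wf(x+w)<-|w|^{1+\beta}$.*

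PROOF. Suppose not, and let $w$ be small. The numbers $q_j=2^j(f(x+2^{-j}w)-f(x))$ then satisfy $q_{j+1}-q_j\le2^{-j\beta}|w|^{1+\beta}$. Since $\partial f$ is strictly submonotone, they converge to $\max_{\xi\in\partial f(x)}\langle\xi,w\rangle$ by [15, Proposition 2.5]. Summing gives (0.2) for all $\xi\in\partial f(x)$, a contradiction. □

**II. Convex envelopes.** In this section $f$ satisfies (0.5) and $t\ge1$. Let $\Gamma$ be the convex envelope of $f_t=f+t|\cdot|^2$, and put $g=\Gamma-t|\cdot|^2$.

(2.1) LEMMA. (i) *The function $g$ is 1-Lipschitz, and $0\le f-g\le1/(4t)$.*

(ii) $|\{g<f\}|\le Ct^{-p}$.

(iii) *The function $g$ has a weight $\tilde h$ with $\|\tilde h\|_p\le C$.*

PROOF. (i) The function $g$ is the supremum of the paraboloids $P\le f$ with Hessian $-2tI$. If $P$ is one of these, so is $P(\cdot+w)-|w|$. For each $z$, so is $f(z)-1/(4t)-t|\cdot-z|^2$. These two observations give (i).

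(ii) Take increasing finite sets $Y_j$ with dense union in $\mathbb R^n$. Let $\Gamma_j$ be the largest convex function on $\operatorname{conv}Y_j$ that is at most $f_t$ on $Y_j$. The $\Gamma_j$ decrease to a finite convex function lying between $\Gamma$ and $f_t$, hence to $\Gamma$. So it suffices to bound $|\{\Gamma_j<f_t\}|$.

Divide $\operatorname{conv}Y_j$ into simplices $T$ on which $\Gamma_j$ is affine and agrees with $f_t$ at the vertices $y_0,\dots,y_n$. For $x\in T$, with barycentric coordinates $\lambda_i$, put
$$h_i(x)=\int_0^1\sigma\,h(y_i+\sigma(x-y_i))\,d\sigma .$$
Minkowski's inequality gives $\|h_i\|_{L^p(T)}\le\|h\|_{L^p(T)}\int_0^1\sigma^{1-n/p}d\sigma$. Expand each $f_t(y_i)$ about $x$ by Taylor's formula, multiply by $\lambda_i$ and add. The first-order terms cancel, and
$$\Gamma_j(x)-f_t(x)=\sum_i\lambda_if_t(y_i)-f_t(x)\ge\sum_i\lambda_i|y_i-x|^2\,(t-h_i(x)).$$
For nonsmooth $f$, the inequality holds for almost every $x\in T$ by mollification. Thus some $h_i$ exceeds $t$ at almost every point of $T\cap\{\Gamma_j<f_t\}$. This set therefore has measure at most $Ct^{-p}\int_Th^p$. Now sum over $T$.

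(iii) Put $\tilde h=h+2t\mathbf 1_{\{g<f\}}$; its norm is bounded by (ii). On almost every line of a given direction, $f'$ and $g'$ have locally bounded variation, with $f''\ge-h$ and $g''\ge-2t$ as measures. The pointwise second derivatives agree almost everywhere on $\{f=g\}$, and the singular part of $g''$ is nonnegative. So $g''\ge-\tilde h$ on these lines, and (iii) follows by integration. □

Fix $0<a\le1/t$ and define
$$M(z)=\{w:\Delta_w\Gamma(z)\le a\}.$$
The function $w\mapsto\Delta_w\Gamma(z)$ is convex and even, vanishes at $0$, and differs from $2t|w|^2$ by at most $2|w|$. So $M(z)$ is a symmetric convex body lying between the balls of radii $a/4$ and $2/t$.

(2.2) LEMMA. (i) *If $y\in z+\frac12M(z)$, then $\frac14M(z)\subset M(y)\subset3M(z)$.*

(ii) *For each $z$ there is a vector $\xi$ such that, for all $w$,*
$$\Gamma(z+w)\ge\Gamma(z)+\langle\xi,w\rangle+\frac a{2n+2}\|w\|_{M(z)}-a .$$

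PROOF. Let $\psi(w)=\Gamma(z+w)-\Gamma(z)-\langle\xi_0,w\rangle$ with $\xi_0\in\partial\Gamma(z)$. Then $\psi\ge0$, and $\psi\le a$ on $M(z)$.

(i) Write $y=z+u/2$ with $u\in M(z)$. If $w\in M(z)$, then
$$\Delta_{w/2}\Gamma(y)\le\psi\big(\tfrac{u+w}2\big)+\psi\big(\tfrac{u-w}2\big)\le2a,$$
so $w/4\in M(y)$. If $w\in M(y)$, then $\psi(\frac u2+w)+\psi(\frac u2-w)\le a+2\psi(\frac u2)\le2a$. Since $\pm\frac23w=\frac23(\frac u2\pm w)+\frac13(-u)$, we get $\Delta_{2w/3}\Gamma(z)\le2a$. So $w/3\in M(z)$.

(ii) The compact convex set $P=\{\xi:\langle\xi,\cdot\rangle\le\psi+a\}$ has support function
$$\Psi(w)=\inf_{\sigma>0}\frac{\psi(\sigma w)+a}{\sigma}\ge0$$
[12, Theorem 13.5]. If $\|w\|_{M(z)}=1$, one of $\psi(\pm w)$ is at least $a/2$. Considering $\sigma\le1$ and $\sigma\ge1$ separately, we see that the corresponding $\Psi(\pm w)$ is at least $a/2$. Hence $\Psi(w)+\Psi(-w)\ge\frac a2\|w\|_{M(z)}$ for all $w$.

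By Minkowski's inequality for the centroid $\xi_1$ of a convex body [14, §2.3],
$$\Psi(w)-\langle\xi_1,w\rangle\ge\frac{\Psi(w)+\Psi(-w)}{n+1}.$$
Since $\psi+a\ge\Psi$, the vector $\xi=\xi_0+\xi_1$ works. □

**III. A packing estimate.** A convex Lipschitz function cannot have many sharp corners, because their subdifferentials have disjoint interiors. We need a version of this fact for approximate corners of a function with an $L^p$ weight. Fix $1\le k<p$ and put
$$q=\frac{p+k-1}{p-k+1},\qquad\gamma_0=\frac1{2k\cdot k!},\qquad\kappa=\tfrac12\gamma_0^{k+1}.$$
Given $L_1\ge\dots\ge L_k>0$, a *norm of type $(L_i)$* on $\mathbb R^k$ is one of the form $N(w)=(\sum_iL_i^2\langle w,u_i\rangle^2)^{1/2}$, where $(u_i)$ is an orthonormal basis.

(3.1) LEMMA. *Given a norm $N$ of type $(L_i)$, the coordinates can be permuted so that every $w$ has an index $j$ with*
$$|w_j|\ge2\kappa|w|\qquad\text{and}\qquad N(w)\ge2\kappa L_j|w|.$$

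PROOF. Consider the orthogonal matrix with rows $u_i$. By repeated expansion along the last row, we can permute its columns so that all leading principal minors have absolute value at least $1/k!$. Each leading block has norm at most $1$, so its least singular value is at least $1/k!$.

Let $|w|=1$, and let $j$ be the largest index with $|w_j|\ge\gamma_0^j$. There is one, since some coordinate has absolute value at least $k^{-1/2}$. Then
$$\Big(\sum_{i\le j}\langle w,u_i\rangle^2\Big)^{1/2}\ge\frac{\gamma_0^j}{k!}-k\gamma_0^{j+1}=\frac{\gamma_0^j}{2\,k!}\ge2\kappa.\qquad\square$$

(3.2) PROPOSITION. *Let $g:\mathbb R^k\to\mathbb R$ be 1-Lipschitz with weight $h\in L^p(\mathbb R^k)$. Let $a,\rho>0$ satisfy $a/\rho\le\kappa L_k/4$, and put $\nu=L_1\cdots L_k$. Suppose that each point $z$ of a set $X\subset[0,1]^k$ has a vector $\xi_z$ and a norm $N_z$ of type $(L_i)$ with*
$$g(z+w)\ge g(z)+\langle\xi_z,w\rangle+N_z(w)-a\qquad(|w|\le\rho).\tag{3.3}$$
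*Then*
$$|X|\le C\,(1+\|h\|_p^p)\,a^k\,\nu^{-1-q}.$$

PROOF. Call a dyadic cube $Q\subset[0,1]^k$ of side $\ell$ *light* if $\ell^{p-k}\int_{3Q}h^p\le1$. At most $3^k\ell^{p-k}\|h\|_p^p$ cubes of side $\ell$ are not light. Summing over $\ell$, we see that the maximal light cubes cover $[0,1]^k$ and number at most $C(1+\|h\|_p^p)$.

It therefore suffices to prove $|X|\le Ca^k\nu^{-1-q}$ when $X$ lies in one light cube $Q$. After splitting $X$ into $k!$ parts and relabeling coordinates, we may assume that Lemma 3.1 holds for every $N_z$ with the identity permutation.

Taking $w=\pm\rho u$ in (3.3) gives $|\langle\xi_z,u\rangle|+\frac12N_z(u)\le1$ for unit vectors $u$. So $|\xi_z|\le1$ and $L_1\le2$. Define the increasing functions
$$H_i(\sigma)=\frac\sigma\ell+\ell^{p-k}\int_{3Q\cap\{x_i\le\sigma\}}h^p\qquad(i=1,\dots,k).$$
Each $H_i(z_i)$ varies by at most $2$ for $z\in Q$.

Let $z,z'\in X$ be distinct, and put $w=z'-z$ and $r=|w|$. Choose $j$ by Lemma 3.1 for $N_z$ and $w$, and put $\omega=|H_j(z'_j)-H_j(z_j)|$. Since $|w_j|\ge2\kappa r$, the set $D_\kappa(z,z')$ lies in the part of $3Q$ where $x_j$ is between $z_j$ and $z_j'$. Also $r/\ell\le C\omega$. Hence
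$$r^{p-k}\int_{D_\kappa(z,z')}h^p\le C\omega^{p-k+1}.$$
By Proposition 1.1, slopes along $[z,z']$ can drop by at most $C\omega^{1/q}$. It follows that
$$g(z')-g(z)\ge\langle\xi_z,w\rangle+N_z(w)-a-r\big(a/\rho+C\omega^{1/q}\big).$$
Indeed, for $r\le\rho$ this is immediate from (3.3). For $r>\rho$, use (3.3) to bound the slope on the initial segment of length $\rho$, and then use the bound on the drop.

The same argument applies starting from $z'$. We add the two inequalities and discard $N_{z'}(w)\ge0$ to obtain
$$\langle\xi_{z'}-\xi_z,w\rangle\ge N_z(w)-2a-r\big(2a/\rho+2C\omega^{1/q}\big).$$
Here $2a/\rho\le\kappa L_j/2$. Since $q\ge1$, we also have $2C\omega^{1/q}\le\kappa L_j/2+C_1L_j^{1-q}\omega$ for a constant $C_1$. As $N_z(w)\ge2\kappa L_jr$, this gives
$$\langle\xi_{z'}-\xi_z,w\rangle\ge\tfrac12N_z(w)-2a-C_1L_j^{1-q}\omega r.\tag{3.4}$$

We cancel the last term by adding a monotone map. Put
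$$\zeta_z=\xi_z+\frac{C_1}{2\kappa}\big(L_i^{1-q}H_i(z_i)\big)_{i=1}^k .$$
Every coordinate of the added vector contributes a nonnegative amount to $\langle\zeta_{z'}-\zeta_z,w\rangle$, and the $j$th contributes at least $C_1L_j^{1-q}\omega r$. By (3.4), this inner product is at least $\frac12N_z(w)-2a$. Interchanging $z$ and $z'$ and averaging,
$$\langle\zeta_{z'}-\zeta_z,w\rangle\ge\tfrac14\big(N_z(w)+N_{z'}(w)\big)-2a.\tag{3.5}$$

Let $P_z$ be the translate by $\zeta_z$ of the ellipsoid with support function $N_z/8$. If $P_z$ meets $P_{z'}$, the left side of (3.5) is at most $\frac18(N_z(w)+N_{z'}(w))$, and therefore $N_z(z'-z)\le16a$.

Each $P_z$ has volume $c\nu$, and all of them lie in one box with sides $CL_i^{1-q}$. A maximal disjoint family thus has at most $C\nu^{-q}$ members. The corresponding ellipsoids $\{z':N_z(z'-z)\le16a\}$ cover $X$, and each has volume $Ca^k/\nu$. □

**IV. The exceptional sets.** We now combine these estimates.

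(4.1) THEOREM. *Let $n\ge2$, $n<p<\infty$ and $f\in\mathcal S^p$. Then $\dim E_\beta(f)\le d(\beta)$ for $\alpha<\beta<1$.*

PROOF. Assume (0.5). For small dyadic $r$, let $A_r$ be the set of $x$ for which some $w$ satisfies
$$r/2<|w|\le r,\qquad\Delta_wf(x+w)\le-r^{1+\beta}/4.\tag{4.2}$$
By Lemma 1.3, each point of $E_\beta(f)$ lies in infinitely many $A_r$.

Suppose first that $v\ge n-1$. If (4.2) holds, the slope of $f$ drops by at least $r^\beta/4$ from $[x,x+w]$ to $[x+w,x+2w]$. Proposition 1.1 then shows that the integral of $h^p$ over the ball of radius $2r$ about $x$ is at least $cr^{d(\beta)}$. So $A_r$ is covered by $Cr^{-d(\beta)}$ balls of radius $4r$, and the assertion follows.

Now let $v<n-1$. Take $m\in\{0,\dots,n-2\}$ and $0<\theta\le1$ such that $\mu:=\mu(m+\theta)<v$. Put
$$s=n-m-\theta,\qquad k=m+1,\qquad q=\frac{p+m}{p-m}.$$
By (0.4), it suffices to show that $E_\beta(f)$ has $s$-dimensional Hausdorff measure zero.

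*A covering of $A_r$.* Apply §II with $t=r^{\beta-1}/16$. If (4.2) holds and $z=x+w$, then
$$0\le\Delta_w\Gamma(z)\le\Delta_wf_t(z)+2(f-g)(z)\le2(f-g)(z)-r^{1+\beta}/8 .$$
Choose a power of two $a$ with $a\le(f-g)(z)<2a$. Then
$$r^{1+\beta}/32\le a\le1/t,\qquad w\in4M(z).\tag{4.3}$$

Fix one such $a$. Among the points $z$ that arise with this value, choose a maximal family $(z_i)$ for which the sets
$$K_i=z_i+\tfrac12M_i,\qquad M_i=M(z_i),$$
are disjoint. For small $r$ these sets lie in $[0,1]^n$, and the family is finite. For any of the points $z$, the set $z+\frac12M(z)$ meets some $K_i$. Lemma 2.2(i) then gives $M(z)\subset12M_i$, so that $x=z-w\in z_i+55M_i$.

By John's theorem [14], there are centered ellipsoids $J_i\subset M_i\subset2\sqrt n\,J_i$ whose semiaxes $\delta_1\le\dots\le\delta_n$ are powers of two. These lie between $ca$ and $2/t$. Thus $(a,\delta_1,\dots,\delta_n)$ takes at most $C|\log r|^{n+1}$ values. Fix one value, retain only the corresponding indices $i$, and put $V=\sum|K_i|$.

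Each set $z_i+55M_i$ is covered by $C\prod_{l>k}(\delta_l/\delta_k)$ balls of radius $\delta_k$. The sum $\Sigma$ of the $s$th powers of all these radii satisfies
$$\Sigma\le\frac{CV}{\delta_1\cdots\delta_m\,\delta_k^{\theta}}.\tag{4.4}$$

*A first bound for $V$.* Let $w\in\frac12M_i$, and suppose that $f=g$ at both points $z_i\pm w$. Then $\Delta_wf_t(z_i)=\Delta_w\Gamma(z_i)-2(f-g)(z_i)<0$, so $\Delta_wf(z_i)<-2t|w|^2$. On the other hand,
$$\Delta_wf(z_i)\ge-|w|^2\int_{-1}^1h(z_i+\sigma w)\,d\sigma\qquad\text{for almost every }w.$$
Since $p>n$, Minkowski's inequality bounds the norm of this integral in $L^p(\frac12M_i)$ by $C\|h\|_{L^p(K_i)}$. That bound also justifies the displayed inequality by mollification. Chebyshev's inequality now gives
$$|K_i|\le2|K_i\cap\{g<f\}|+Ct^{-p}\int_{K_i}h^p.$$
Summing and using Lemma 2.1(ii),
$$V\le Ct^{-p}.\tag{4.5}$$

*A second bound for $V$.* Put $\rho=\sqrt{a/t}$. We claim that there is a constant $c_1>0$ such that
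$$V\le C(\delta_1\cdots\delta_k)^{1+q}a^{-kq}\qquad\text{if }\delta_k\le c_1\rho.\tag{4.6}$$
For $y\in K_i$ we have $M(y)\subset6\sqrt n\,J_i$. Since $t|w|^2\le a$ for $|w|\le\rho$, Lemma 2.2(ii) provides a vector $\xi_y$ with
$$g(y+w)\ge g(y)+\langle\xi_y,w\rangle+ca\|w\|_{J_i}-2a\qquad(|w|\le\rho).$$

Let $u_1,\dots,u_k$ be orthonormal vectors along the $k$ shortest axes of $J_i$. By the Cauchy–Binet formula, there is a coordinate $k$-plane $\Pi_i$ on which the map $w\mapsto(\langle w,u_l\rangle)_{l\le k}$ has determinant of absolute value at least $c$. This map has norm at most $1$, so its inverse has norm at most $C$. The $l$th largest singular value of $w\mapsto(\langle w,u_l\rangle/\delta_l)_{l\le k}$ on $\Pi_i$ is therefore at least $c/\delta_l$. Consequently, on $\Pi_i$ the function $ca\|\cdot\|_{J_i}$ dominates a norm of type $(L_l)$, where $L_l=c_2a/\delta_l$.

If $\delta_k\le c_1\rho$ with $c_1=\kappa c_2/8$, then $2a/\rho\le\kappa L_k/4$. For each coordinate $k$-plane $\Pi$, take the union of those $K_i$ with $\Pi_i=\Pi$. Proposition 3.2, with $2a$ in place of $a$, applies to almost every slice of this union parallel to $\Pi$. Integrating over the slices and using Lemma 2.1(iii) gives (4.6).

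*Summation.* Recall that $\delta_l\ge ca$ and $a\le1$. If $\delta_k>c_1\rho$, then (4.4) and (4.5) give
$$\Sigma\le Ct^{-p+\theta/2}a^{-m-\theta/2}\le C\,(t^{-p}a^{-\mu})^{1-\theta/(2p)}.$$
The last step uses $\mu\ge m+\theta(p+m)/(2p-\theta)$.

If $\delta_k\le c_1\rho$, put $\lambda=\theta/(1+q)=\theta(p-m)/(2p)$. Take the geometric mean of (4.5) and (4.6) with exponents $1-\lambda$ and $\lambda$. The denominator in (4.4) is at least $ca^{m(1-\theta)}(\delta_1\cdots\delta_k)^\theta$, so
$$\Sigma\le Ct^{-p(1-\lambda)}a^{-m(1-\theta)-kq\lambda}=C\,(t^{-p}a^{-\mu})^{1-\lambda}.$$
The equality follows from (0.4).

In both cases the outer exponent lies in $[\frac12,1]$. By (4.3), $t^{-p}a^{-\mu}\le Cr^{(1+\beta)(v-\mu)}$. Hence $A_r$ is covered by balls of radius at most $2/t$ whose radii have $s$th powers summing to at most
$$C|\log r|^{n+1}\,r^{(v-\mu)/2}.$$
This is summable over dyadic $r$. The set of points lying in infinitely many $A_r$ therefore has $s$-dimensional measure zero. □

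**V. The example.** The construction uses a rounded cone in some of the variables to confine a function of the other variables to a thin layer.

Fix a smooth even function $\chi:\mathbb R\to[0,1]$ equal to $1$ on $[-1,1]$ and to $0$ outside $(-2,2)$. Write points of $\mathbb R^n$ as $(z,x')\in\mathbb R^m\times\mathbb R^{n-m}$, where $m=0$ is allowed. For $W>0$ and a smooth function $F(x')$ with $|F|\le W$, put
$$\mathcal L_WF(z,x')=K\sqrt{|z|^2+W^2}+\chi(|z|/W)F(x').$$
We write $D^2F[\eta]$ for the value of the Hessian form at a vector $\eta$.

(5.1) LEMMA. *For a suitable $K=K(n)$, we have $|\nabla\mathcal L_WF|\le C+|\nabla F|$ and*
$$D^2(\mathcal L_WF)[\zeta,\eta]\ge\chi(|z|/W)\,D^2F[\eta]-\frac CW\langle\nabla F,\eta\rangle^2\,\mathbf 1_{\{|z|\le2W\}}.$$

PROOF. The gradient bound is immediate. The terms of the Hessian in which $\chi$ is differentiated vanish for $|z|>2W$, and are bounded by $C(|\zeta|^2+\langle\nabla F,\eta\rangle^2)/W$. The square root is convex, and its Hessian form is at least $5^{-3/2}|\zeta|^2/W$ for $|z|\le2W$. A large $K$ absorbs the term in $|\zeta|^2$. □

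For $R>4\delta$ we will use the smooth periodic function
$$b_{\delta,R}(y)=\chi\big(\operatorname{dist}(y,R\mathbb Z)/\delta\big).$$

We also need two standard facts about dimension [7, Example 4.6 and Product formula 7.2]. First, let $0<\sigma\le1$ and $R_j=10\delta_j^\sigma$. If $\delta_j$ decreases rapidly enough, then
$$\dim\bigcap_j\{y:\operatorname{dist}(y,R_j\mathbb Z)\le\delta_j\}\ge\sigma.\tag{5.2}$$
Here and below, "rapidly enough" means that each term is smaller than a threshold depending on the preceding terms. Second, $\dim(A\times B)\ge\dim A+\dim B$ for compact sets. The bound (5.2) is attained on a compact subset.

(5.3) LEMMA. *Let $\alpha<\gamma<1$, with $v(\gamma)$ not an integer. For all small $r>0$ there are a smooth function $\varphi_r$ on $\mathbb R^n$, with bounded second derivatives, and a closed set $B_r$ with the following properties. Here $\varepsilon=r^{1+\gamma}$, and $C$ does not depend on $r$.*

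(i) *We have $|\varphi_r(0)|\le C$ and $|\nabla\varphi_r|\le C$, and $\varphi_r$ has a weight whose $L^p$ norm on every unit cube is at most $C$.*

(ii) *On every line parallel to the last coordinate vector $e_n$, the oscillation of $\varphi_r$ is at most $\varepsilon$. On $B_r$ we have $\Delta_{4re_n}\varphi_r=-2\varepsilon$.*

(iii) *If $r_j$ decreases rapidly enough, then $\bigcap_jB_{r_j}$ has a compact subset of dimension at least $d(\gamma)$.*

PROOF. Write $\tau$ for the last coordinate.

*Case 1: $v(\gamma)>n-1$.* Then $0<d(\gamma)<1$. Use coordinates $(z,\tau)$ with $z\in\mathbb R^{n-1}$. Put $R=10r^{d(\gamma)}$ and
$$\varphi_r=\mathcal L_\varepsilon\big(\varepsilon\,b_{r,R}(\tau)\big),\qquad B_r=\{z=0,\ \operatorname{dist}(\tau,R\mathbb Z)\le r\}.$$
By Lemma 5.1, $\varphi_r$ has a weight equal to $C\varepsilon/r^2$ where $|z|\le2\varepsilon$ and $\operatorname{dist}(\tau,R\mathbb Z)\le2r$, and to zero elsewhere. The integral of its $p$th power over a unit cube is at most
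$$C(\varepsilon/r^2)^p\,\varepsilon^{n-1}\,r/R\le C,$$
by (0.3). The other assertions in (i) and (ii) are immediate, and (iii) follows from (5.2).

*Case 2: $v(\gamma)<n-1$.* Write $v(\gamma)=\mu(m+\theta)$ with $0\le m\le n-2$ and $0<\theta<1$. Use coordinates
$$(z,y,x'',\tau)\in\mathbb R^m\times\mathbb R\times\mathbb R^{n-m-2}\times\mathbb R,$$
and put
$$\delta=\varepsilon^{(p+m)/(2p-\theta(p-m))},\qquad R=10\delta^{1-\theta},\qquad W=16\varepsilon R/\delta .$$
Then $\varepsilon\le\delta$ and $W\ge2\varepsilon$, and $R$ and $W$ tend to zero with $r$. The exponents have been chosen so that
$$(\varepsilon/\delta)^{p+m}=(R/10)^{p-m},\qquad(\varepsilon/r^2)^p\,\varepsilon^m\delta^\theta=1.\tag{5.4}$$

Let $\psi(y)$ be the $R$-periodic function with $\psi(0)=0$ and
$$\psi''=\varepsilon\delta^{-2}\,(b_{2\delta,R}-\bar b),$$
where $\bar b\le8\delta/R$ is the mean of $b_{2\delta,R}$. Thus $\psi$ has a rounded convex crease at each point of $R\mathbb Z$. We have $|\psi'|\le16\varepsilon/\delta$ and $|\psi|\le W$. Define
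$$\varphi_r=K_1\,\mathcal L_W\psi+\mathcal L_\varepsilon\big(\varepsilon\,b_{\delta,R}(y)\,b_{r,10r}(\tau)\big),$$
$$B_r=\{z=0,\ \operatorname{dist}(y,R\mathbb Z)\le\delta,\ \operatorname{dist}(\tau,10r\mathbb Z)\le r\},$$
where the constant $K_1$ is chosen next.

Let $Z=\{|z|\le2\varepsilon,\ \operatorname{dist}(y,R\mathbb Z)\le2\delta\}$. Consider a vector whose $y$- and $\tau$-components are $\eta$ and $\sigma$. By Lemma 5.1, the Hessian form of $\mathcal L_W\psi$ at this vector is at least
$$\frac\varepsilon{\delta^2}\,\eta^2\,\mathbf 1_Z-\frac{C\varepsilon}{\delta R}\,\eta^2\,\mathbf 1_{\{|z|\le2W\}},$$
and that of the second summand is at least
$$-C\varepsilon\Big(\frac{\eta^2}{\delta^2}+\frac{\sigma^2}{r^2}\Big)\mathbf 1_Z .$$
For large $K_1$, the terms in $\eta^2/\delta^2$ have a nonnegative sum. Then $\varphi_r$ has the weight
$$\frac{C\varepsilon}{\delta R}\,\mathbf 1_{\{|z|\le2W\}}+\frac{C\varepsilon}{r^2}\,\mathbf 1_Z .$$
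The integral of its $p$th power over a unit cube is at most
$$C\Big(\frac\varepsilon{\delta R}\Big)^p\Big(\frac{\varepsilon R}\delta\Big)^m+C\Big(\frac\varepsilon{r^2}\Big)^p\varepsilon^m\,\frac\delta R,$$
which is bounded by (5.4). The gradient is bounded because $\varepsilon\le\min\{\delta,r\}$. This proves (i).

Assertion (ii) holds because only the factor $b_{r,10r}$ depends on $\tau$. Finally, $\bigcap_jB_{r_j}$ is a product set. By (5.2) and the product inequality, it has a compact subset of dimension at least
$$(1-\theta)+(n-m-2)+1=d(\gamma).\qquad\square$$

(5.5) THEOREM. *Let $n\ge2$ and $n<p<\infty$. There is a compactly supported $C^1$ function $f$ on $\mathbb R^n$, with a weight in $L^p(\mathbb R^n)$, such that*
$$\dim E^*_\beta(f)=\dim E_\beta(f)=d(\beta)\qquad\text{for every }\beta\in(\alpha,1).$$
*Thus neither the exponent $\alpha$ in Corollary 1.2 nor any value of $d$ in Theorem 4.1 can be improved.*

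PROOF. Fix $\gamma$ as in Lemma 5.3, and put
$$f_\gamma=\sum_{j\ge1}2^{-j}\varphi_{r_j},\qquad\varepsilon_j=r_j^{1+\gamma}.$$
By (i), $f_\gamma$ is $C^1$ and belongs to $\mathcal S^p$. Choose the $r_j$ inductively, so small that (iii) applies, that $\varepsilon_{j+1}\le\varepsilon_j/4$ and $r_j^{1/j}\le2^{-j}$, and that
$$\Big|\Delta_{4r_je_n}\sum_{i<j}2^{-i}\varphi_{r_i}\Big|\le2^{-j-1}\varepsilon_j .$$
The last condition can be met because, with the earlier terms fixed, its left side is $O(r_j^2)$ uniformly, while $\gamma<1$.

By (ii), the terms with $i>j$ contribute at most $2\sum_{i>j}2^{-i}\varepsilon_i\le2^{-j-1}\varepsilon_j$ to the same second difference. At each $x\in\bigcap_jB_{r_j}$ we therefore have
$$\Delta_{4r_je_n}f_\gamma(x)\le-2^{-j}\varepsilon_j\le-r_j^{1+\gamma+1/j}\qquad\text{for all }j.$$
Inequality (0.2), with any $\xi$, would give $\Delta_wf_\gamma(x)\ge-2C|w|^{1+\beta}$ for small $w$. This is impossible if $\beta>\gamma$. So there is a compact set $X_\gamma$, of dimension at least $d(\gamma)$, that lies in $E_\beta^*(f_\gamma)$ for every $\beta>\gamma$.

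Let $\gamma$ run through a countable dense set of admissible values. Multiply each $f_\gamma$ by a nonnegative smooth cutoff equal to $1$ near $X_\gamma$. Translate and dilate the resulting functions so that their supports lie in disjoint open balls inside a bounded set. Let $f$ be their sum, with positive coefficients so small that the series converges in $C^1$ and the series of weights converges in $L^p$.

Then $\dim E^*_\beta(f)\ge d(\gamma)$ for every chosen $\gamma<\beta$. Since $d$ is continuous, $\dim E^*_\beta(f)\ge d(\beta)$. Theorem 4.1 and the inclusion $E^*_\beta(f)\subset E_\beta(f)$ complete the proof. □

**References**

1. R. Arya, S. Arya, G. D. da Fonseca and D. M. Mount, *Optimal bound on the combinatorial complexity of approximating polytopes*, ACM Trans. Algorithms **18** (2022).
2. L. A. Caffarelli and X. Cabré, *Fully nonlinear elliptic equations*, Amer. Math. Soc., Providence, 1995.
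3. P. G. Ciarlet and C. Wagschal, *Multipoint Taylor formulas and applications to the finite element method*, Numer. Math. **17** (1971), 84–100.
4. F. H. Clarke, *Generalized gradients and applications*, Trans. Amer. Math. Soc. **205** (1975), 247–262.
5. A. Daniilidis and J. Malick, *Filling the gap between lower-$C^1$ and lower-$C^2$ functions*, J. Convex Anal. **12** (2005), 315–329.
6. G. Ewald, D. G. Larman and C. A. Rogers, *The directions of the line segments and of the $r$-dimensional balls on the boundary of a convex body in Euclidean space*, Mathematika **17** (1970), 1–20.
7. K. Falconer, *Fractal geometry*, 2nd ed., Wiley, Chichester, 2003.
8. S. Jaffard, *On the Frisch–Parisi conjecture*, J. Math. Pures Appl. **79** (2000), 525–552.
9. G. Lebourg, *Valeur moyenne pour gradient généralisé*, C. R. Acad. Sci. Paris Sér. A **281** (1975), 795–797.
10. G. J. Minty, *Monotone (nonlinear) operators in Hilbert space*, Duke Math. J. **29** (1962), 341–346.
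11. T. M. Nascimento and E. V. Teixeira, *Sharp Hessian integrability for fully nonlinear elliptic supersolutions in low dimensions*, arXiv:2609.06817 (2026).
12. R. T. Rockafellar, *Convex analysis*, Princeton Univ. Press, Princeton, 1970.
13. R. T. Rockafellar, *Favorable classes of Lipschitz continuous functions in subgradient optimization*, IIASA Working Paper WP-81-001, 1981.
14. R. Schneider, *Convex bodies: the Brunn–Minkowski theory*, 2nd ed., Cambridge Univ. Press, Cambridge, 2014.
15. J. E. Spingarn, *Submonotone subdifferentials of Lipschitz functions*, Trans. Amer. Math. Soc. **264** (1981), 77–89.
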